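# THE CENSORED LIKELIHOOD EQUATIONS FOR A HEAVY TAIL WITH INFINITELY MANY TERMS

Claude

*Autonomous unpublished manuscript*

## Summary

We fit a sum of $m$ powers, with unknown coefficients and exponents, to a heavy tail by censored maximum likelihood above a fixed threshold. The true tail consists of finitely many leading powers and a remainder. The remainder is a one-signed mixture of powers over a compact interval and satisfies Szegő's condition, so no finite model is correct. We prove that, with probability tending to one, the likelihood equations have exactly one root in an explicit bounded region, simultaneously for all $m$ between a constant and a bound of order $\log n$. We find the sign and the exact order of the errors of the fitted leading exponents. A data-driven choice of $m$ gives polynomial rates whose exponents no estimator can improve uniformly. When all coefficients are positive and $m$ is large, the population equations have exactly one root, without restriction to a bounded region.

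*Key words:* Bias reduction, censored likelihood, misspecified mixture, second order parameter, tail index, uniqueness.

## 1. Introduction

Extrapolation beyond the largest observation needs a model for the tail. A common one is
$$1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad \beta>\alpha>0. \tag{1}$$
The estimator of Hill (1975) ignores the second term and converges at best at the rate $n^{-(\beta-\alpha)/(2\beta-\alpha)}$. This is optimal if only the order of that term is known; see Hall & Welsh (1984), Drees (2001) and Carpentier & Kim (2015). Feuerverger & Hall (1999) and Beirlant, Joossens & Segers (2009) reduce the bias by fitting the second term. Peng & Qi (2004) put both powers into a censored likelihood and estimate $\alpha$ and $\beta$ together. Their limit theorem assumes that the likelihood equations have a solution, and it uses a threshold so high that the omitted terms are negligible.

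Their construction makes sense for any number $m$ of terms, so one could keep the threshold fixed and remove bias by letting $m$ grow. Two questions then arise. Do these $2m$ nonlinear equations define an estimator at all? If so, how much bias does each further term remove? The difficulty is that the model is always wrong, and that the last terms fitted are barely distinguishable from noise.

On a logarithmic scale the model is a signed mixture of exponential densities. Mixture likelihoods can have bad local maxima (Jin et al., 2016). Balanov & Bendory (2026) showed that the population likelihood of univariate normal location mixtures with free weights has none, provided that the model contains the true distribution. Chandak & Dullerud (2026) study the EM algorithm for two exponential components. Lindsay & Roeder (1997) describe the sign changes of the residual when too few components are fitted. We know of no uniqueness theorem for the likelihood equations of a misspecified mixture of growing order.

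The closest results are in approximation theory. Gonchar (1978) found the geometric rate of rational approximation to Markov functions. Baratchart, Stahl & Wielonsky (2001a, b) obtained error asymptotics and asymptotic uniqueness for least squares approximation under Szegő's condition. Their work suggested both our condition and the use of orthogonal polynomials. In their problem the norm is fixed, there is no noise, and stationarity is an exact interpolation property. All three features are absent here. We show that a root of the likelihood equations is nevertheless close to a Gaussian quadrature rule, and we deduce uniqueness by comparing two roots directly.

Section 2 describes the estimator and the results, and Section 3 gives an example. The proofs are in the Appendix.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent with distribution function $F$. Fix $T>0$ with $0<F(T)<1$, and suppose that
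$$1-F(x)=\sum_{i=1}^p c_ix^{-\alpha_i}+\int_S x^{-s}\,\nu(ds),\qquad x\ge T,\qquad S=[t_0,t_1]. \tag{2}$$
We impose two conditions.

**(C1)** $0<\alpha=\alpha_1<\dots<\alpha_p<t_0<t_1<\infty$, each $c_i\neq0$, $c_1>0$, and the density of $F$ is positive on $[T,\infty)$.

**(C2)** For $\varsigma=1$ or $\varsigma=-1$, the measure $\varsigma\nu$ is finite and positive. The density $\nu'$ of its absolutely continuous part satisfies Szegő's condition
$$\int_S\frac{\log\nu'(s)}{\sqrt{(s-t_0)(t_1-s)}}\,ds>-\infty. \tag{3}$$

If $p\ge2$, then (1) holds with $\beta=\alpha_2$, and $d$ may have either sign.

Let $k$ be the number of observations above $T$, and let $Y_1,\dots,Y_k$ be the corresponding values of $\log(X_i/T)$. Write $e_s(y)=e^{-sy}$. Given $k$, the $Y_i$ are independent, with a law $P$ whose density is
$$f_*=\sum_{i=1}^p\gamma_ie_{\alpha_i}+\int_Se_s\,\mu(ds). \tag{4}$$
Here $\gamma_i=c_i\alpha_iT^{-\alpha_i}/(1-F(T))$ and $\mu(ds)=sT^{-s}\nu(ds)/(1-F(T))$. Let $P_k$ be the empirical law of the $Y_i$.

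Censor the observations at $T$ from the left, and model the tail by a sum of $m$ powers with exponents $0<a_1<\dots<a_m$. The fitted density of the $Y_i$ is then $f=\sum_{j=1}^mw_je_{a_j}$. Appendix A shows that the likelihood equations reduce to
$$D(a_j)=D'(a_j)=0\quad(1\le j\le m),\qquad D(s)=\int\frac{e_s}{f}\,dP_k-\frac1s. \tag{5}$$
A *root* is a solution for which every $w_j\ne0$ and $f>0$ on $[0,\infty)$. The *population equations* have $P$ in place of $P_k$. For $m=2$, (5) corresponds to equations (7)–(10) of Peng & Qi (2004).

Given $\delta>0$, call $f$ *admissible* if
$$a_1\ge\delta,\qquad a_m\le\delta^{-1},\qquad \sum_j|w_j|\le\delta^{-1},\qquad f\ge\delta e_{a_1},\qquad a_2-a_1\ge\delta. \tag{6}$$
The other exponents may be arbitrarily close together, and the other weights may be arbitrarily small and of either sign.

Put $h(s)=|(s-t_0)(s-t_1)(s+t_0-\alpha)(s+t_1-\alpha)|^{-1/2}$ and
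$$\lambda=2\pi\,\frac{\int_{\alpha/2}^{t_0}h}{\int_{t_0}^{t_1}h},\qquad \theta_i=\frac{\int_{\alpha_i}^{t_0}h}{\int_{\alpha/2}^{t_0}h}. \tag{7}$$
Let $m_k$ be the largest integer with $e^{-\lambda m_k}\ge k^{-1/2}(\log k)^{5/2}$. Thus $m_k\sim(\log k)/(2\lambda)$.

**Theorem 1.** *Assume (2), (C1) and (C2), and let $\delta>0$ be sufficiently small. There are positive constants $m_0,c,C$ such that, with probability tending to one, the following holds for every $m$ with $m_0\le m\le m_k$.*

*Equations (5) have exactly one admissible root. Its exponents $a_{p+1},\dots,a_m$ lie in $S$, and*
$$ce^{-\lambda\theta_im}\le\varsigma\operatorname{sign}(c_i)\,(a_i-\alpha_i)\le Ce^{-\lambda\theta_im}\quad(1\le i\le p),\qquad \int f_*\log\frac{f_*}{f}\le Ce^{-2\lambda m}. \tag{8}$$
*The same assertions hold for the population equations for every $m\ge m_0$.*

For positive mixtures, the population statement does not need (6).

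**Theorem 2.** *Assume (2), (C1) and (C2), with all $c_i>0$ and $\varsigma=1$. For all sufficiently large $m$, the population equations have exactly one root. This root maximizes $\int f_*\log f$ over all mixtures of at most $m$ exponential densities, and it satisfies (8).*

To choose $m$ from the data, write $\bar P_k$ and $\bar P_f$ for the survival functions of $P_k$ and $f$. Let $\hat m$ be the smallest $m$ for which an admissible root satisfies
$$\int_0^\infty\big(\bar P_k(y)-\bar P_f(y)\big)^2e^{a_1y}\,dy\le\frac{(\log k)^6}{k}. \tag{9}$$
Let $\hat\alpha_1<\hat\alpha_2<\cdots$ be the exponents of that root. The rule uses $T$ and $\delta$, but not $p$, $S$ or $\varsigma$.

**Theorem 3.** *Assume the conditions of Theorem 1 and let $1\le i\le p$.*

*(i) With probability tending to one, $\hat\alpha_i$ is well defined and*
$$|\hat\alpha_i-\alpha_i|\le C\big(n^{-1/2}\log^3n\big)^{\theta_i}.$$

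*(ii) There are distributions $F_n$ of the form (2), with the same $T,p,S$ and with finitely supported remainder measures of sign $\varsigma$ and bounded mass, that have the following property. For some $c>0$, all large $n$ and every estimator $\tilde\alpha$,*
$$\max_{G\in\{F,F_n\}}\Pr{}_G\big(|\tilde\alpha-\alpha_i(G)|\ge cn^{-\theta_i/2}\big)\ge c.$$

**Remark 1.** The restriction $m\le m_k$ says that the last fitted term is visible above the noise. It plays the role of the condition $\sqrt k|A(n/k)|\to\infty$ of Peng & Qi (2004). By (8), the sign of the error is deterministic throughout this range, so there is no centred normal limit.

**Remark 2.** Since $h$ increases on $(\alpha/2,t_0)$, we have $\theta_1/2>(t_0-\alpha)/(2t_0-\alpha)$. The right side is the Hall–Welsh exponent for a remainder of order $x^{-t_0}$. The likelihood therefore removes bias coming from the remainder as well as from the leading terms. The numbers $\theta_i$ are harmonic measures. Such exponents are familiar in the stability theory of analytic continuation (Trefethen, 2020).

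**Remark 3.** We make no assertion about inadmissible sample roots or about $m>m_k$. The constant $m_0$ is not explicit, and Theorem 3(i) is proved for each fixed $F$. Our conditions exclude the Burr and Fréchet laws, whose expansions have unbounded exponents and alternating signs.

## 3. An example

Take $p=2$, $\alpha=1$, $\beta=1.5$ and $S=[2,3]$, with any coefficients and remainder satisfying (C1) and (C2). The elliptic integrals in (7) give $\lambda\approx5.51$, $\theta_1\approx0.80$ and $\theta_2\approx0.57$.

Up to constants, the errors in $\alpha$ and $\beta$ are therefore about $84^{-m}$ and $23^{-m}$. Up to logarithms, rule (9) estimates $\alpha$ at a rate of about $n^{-0.40}$ and $\beta$ at a rate of about $n^{-0.285}$. The best rate of the Hill estimator is $n^{-1/4}$. These are asymptotic statements, and $m_k$ grows slowly.

## Appendix

### A. Derivation of (5)

Let the model tail be $\sum_jd_jx^{-a_j}$. Put $\varpi=\sum_jd_jT^{-a_j}$ and $w_j=d_ja_jT^{-a_j}/\varpi$. The censored likelihood is proportional to $\varpi^k(1-\varpi)^{n-k}\prod_if(Y_i)$, where $\int f=1$. Hence $\varpi=k/n$, and $f$ is a stationary point of $\int\log f\,dP_k$ under this constraint. Rescaling $f$ shows that the Lagrange multiplier is one. So $f$ is an unconstrained stationary point of
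$$\ell(f)=\int\log f\,dP_k-\int f\,dy.$$
Now $\partial\ell/\partial w_j=D(a_j)$ and $\partial\ell/\partial a_j=w_jD'(a_j)$, which gives (5). Conversely, (5) implies $\int f=1$, because $\sum_jw_jD(a_j)=1-\int f$.

### B. Proof of Theorem 1

We first fix notation and then prove six lemmas.

**Reduction to a deterministic problem.** Condition on $k$, which satisfies $k/n\to1-F(T)$ in probability. Put
$$\Delta=\bar P_k-\bar P,\qquad N(a)^2=\int_0^\infty\Delta^2e^{ay}dy,\qquad L=(3/\alpha)\log k.$$
Let $\mathcal E_k$ be the event that $\max Y_i\le L$ and $\int_0^L\Delta^2e^{\alpha y}dy\le(\log k)^2/k$. Since $\bar P(y)\le Ce^{-\alpha y}$ and $\mathrm E\Delta^2\le\bar P/k$, we have $\Pr(\mathcal E_k)\to1$. On $\mathcal E_k$, splitting the integral at $L$ gives
$$N(a)\le Ck^{-1/2+2(a-\alpha)_+/\alpha}\log k\qquad(a\le3\alpha/2). \tag{10}$$

It suffices to take an arbitrary sequence of samples in $\mathcal E_k$, together with integers $m\le m_k$ tending to infinity, and to prove the assertions eventually along it. All limits refer to such a sequence. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. The population case is $\Delta=0$, with $m$ unrestricted.

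Write $[a]$ for the unit mass at $a$. For a fitted sum $f$, put
$$\rho=\sum_i\gamma_i[\alpha_i]+\mu-\sum_jw_j[a_j],\qquad u=f_*-f=\int e_s\,\rho(ds),\qquad E(z)=\int\frac{\rho(ds)}{s-z}.$$
Also put $\Psi_f(v)=\int(v/f)\,dP_k-\int v\,dy$, so that $D(s)=\Psi_f(e_s)$.

Call an admissible $f$ *critical* if $D(a_j)=0$ for all $j$, and $D'(a_j)=0$ whenever $a_j\notin\{t_0,t_1\}$. The first four conditions in (6) give $\delta\le f/e_{a_1}\le\delta^{-1}$ and $|f'/f|\le C$.

**Hardy space notation.** For $\sigma>0$ let $\Pi=\{\operatorname{Re}z>\sigma\}$ and $\langle v_1,v_2\rangle=\int v_1v_2e^{2\sigma y}dy$. By the Paley–Wiener theorem, we may identify $v$ isometrically with the function $z\mapsto\langle v,e_z\rangle$ in $H^2(\Pi)$. Then $e_s$ corresponds to $K_s(z)=1/(z+s-2\sigma)$, and $\langle u,\phi\rangle=\int\phi\,d\rho$ for $\phi\in H^2(\Pi)$.

Let $B$ be a finite product of factors $b_a(z)=(z-a)/(z+a-2\sigma)$ with real $a>\sigma$. Let $\mathcal V_B$ be the span of the functions $y^le_a$, where $l$ is less than the multiplicity of the zero $a$. Its orthogonal complement is $BH^2$, and the projection $Q_B$ on $BH^2$ satisfies
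$$Q_BK_s=B(s)BK_s,\qquad \|Q_B-Q_{\tilde B}\|\le2\sup_\Pi|B-\tilde B|.$$
The function $\phi_z(s)=(B(s)-B(z))/(s-z)$ lies in the complexification of $\mathcal V_B$ and has norm at most $2(\operatorname{Re}z-\sigma)^{-1/2}$.

Suppose that the zeros of $B$ stay in a compact subset of $\Pi$ and that their number is of order $m$. Then $B=O(e^{-cm})$ on compact subsets of $\Pi$. Multiplication by $e_\delta(y)$ corresponds to the shift $z\mapsto z+\delta$. Dominated convergence on the line $\operatorname{Re}z=\sigma+\delta<t_0$ therefore gives
$$\|e_\delta\cdot(BK_s)\|\to0,\qquad\|e_\delta\cdot\phi_z\|\to0, \tag{11}$$
locally uniformly in $s>\sigma$ and uniformly in $z\in S$.

We also have the Markov-type inequality
$$\|v'\|\le Cm\|v\|\qquad(v\in\mathcal V_B); \tag{12}$$
compare Borwein, Erdélyi & Zhang (1994). To see this, note that $d/dy+\sigma$ has a triangular matrix $J$ in a suitable orthonormal basis, with trace $O(m)$. The matrix $J+J^\top$ is negative semidefinite, because $2\langle v'+\sigma v,v\rangle=-v(0)^2$. In the Frobenius norm, $\|J\|\le\|J+J^\top\|\le2|\operatorname{tr}J|$.

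**Potential theory.** In this paragraph $\sigma=\alpha/2$. Let $\eta_0$ be the arcsine law on $S$, and let $\eta$ be the probability law on $S$ with density proportional to $h$. For $z\in\Pi\setminus S$, let $\omega_z$ be the restriction to $S$ of the harmonic measure of $\Pi\setminus S$. Put $\omega(z)=\omega_z(S)$, and $\omega=1$ on $S$.

The measures $\eta$ and $\omega_z$ have bounded densities with respect to $\eta_0$, locally uniformly in $z$. Moreover
$$-\int\log|b_a(z)|\,\eta(da)=\tfrac12\lambda\,\omega(z), \tag{13}$$
$$\log|b_a(z)|=\int_S\log|b_a|\,d\omega_z\qquad(a\in S). \tag{14}$$
Formula (14) is the usual balayage identity.

To check (13), differentiate its left side at a real point $x$ and substitute $(a-\sigma)^2$ for $a$. This produces the Cauchy transform of an arcsine law. The derivative is $\pi h(x)/\int_Sh$ on $(\sigma,t_0)$ and zero inside $S$. The left side is harmonic off $S$ and vanishes on $\partial\Pi$, so (13) follows. The calculation also shows that $\omega(\alpha_i)=1-\theta_i$ and that $\omega$ is convex on $[\sigma,t_0]$.

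Let $\mu'$ be the density of the absolutely continuous part of $|\mu|$ with respect to $\eta_0$. Since $\log^+G\le G\mu'+\log^-\mu'$, condition (3) gives
$$G\ge0,\quad\int G\,d|\mu|\le1\quad\Longrightarrow\quad\int\log^+G\,d\eta_0\le C. \tag{15}$$

**Lemma 1.** *Suppose that $f$ satisfies the first four conditions in (6) and that $D(a_j)=0$ for all $j$. Then $a_1\to\alpha$ and $\rho\to0$ weakly. If $f$ is admissible, then also $w_1\to\gamma_1$ and $f/e_{a_1}\to f_*/e_\alpha$ uniformly.*

*Proof.* Pass to a subsequence along which $a_1\to a$ and $\rho$ converges weakly. Then $f\to f_\infty$ pointwise, where $\delta\le f_\infty/e_a\le\delta^{-1}$.

Integration by parts and (10) show that $\int e^{\alpha y/3}dP_k$ is bounded. Hence the analytic functions $D$ are uniformly bounded on $\operatorname{Re}s>a-\delta/2$. In the same way, $D(s)\to\int e_s(f_*/f_\infty-1)\,dy$ for $s>a$.

Each $D$ has $m$ zeros in a fixed compact part of this half-plane. By the theorems of Montel and Hurwitz, the limit vanishes identically. Thus $f_\infty=f_*$, which gives $a=\alpha$ and $\rho\to0$. The last assertions follow from the gap $a_2-a_1\ge\delta$ and the resulting bound $|f/e_{a_1}-w_1|\le Ce_\delta$. ∎

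For critical $f$, let $B$ have a simple zero at each $a_j\in\{t_0,t_1\}$ and a double zero at every other $a_j$. Then $\Psi_f$ vanishes on $\mathcal V_B$. Let $a_{(i)}$ be the fitted exponent nearest to $\alpha_i$. Lemma 1 gives $a_{(i)}\to\alpha_i$. Put
$$B_0=B\prod_{i\le p}\frac{b_{\alpha_i}}{b_{a_{(i)}}},\qquad \Lambda=\int_S|B_0|\,d|\mu|.$$
The product $B_0$ vanishes at every $\alpha_i$ and every $a_j$. On $S$, the functions $B$ and $B_0$ have the same constant sign. Also $\sup_\Pi|B-B_0|\to0$.

**Lemma 2.** *Let $f$ be critical and take $\sigma=a_1/2$. Then*
$$|a_1-\alpha|\le Ce^{-cm},\qquad\|u\|\asymp\Lambda\ge ce^{-\lambda m},\qquad mN(a_1)=o(\Lambda). \tag{16}$$
*Moreover*
$$B_0(z)E(z)=\int_S\frac{B_0(s)\,\mu(ds)}{s-z}+R(z), \tag{17}$$
*where $R$ is analytic in $\Pi$ and locally uniformly $o(\Lambda)$. Uniformly for $s\in[\alpha-\delta,\delta^{-1}]$,*
$$D(s)=B(s)\Big\{\gamma_1^{-1}\int_SB_0K_s\,d\mu+o(\Lambda)\Big\}. \tag{18}$$
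*Changing $\sigma$ to $\alpha/2$ multiplies $\Lambda$ by $1+o(1)$ and preserves (17) and (18).*

*Proof.* Put $W=e_{a_1}/f$ and $\epsilon=mN(a_1)$. Then $\delta\le W\le\delta^{-1}$ and $|W-1/w_1|\le Ce_\delta$. For $v\in\mathcal V_{Bb_s}$, integration by parts and (12) give
$$|\Psi_f(v)-\langle Wu,v\rangle|=\Big|\int(v/f)'\Delta\,dy\Big|\le C\epsilon\|v\|. \tag{19}$$

Write $u=u_1+u_2$, where $u_1\in\mathcal V_{B_0}$ and
$$u_2=Q_{B_0}u=B_0\int_SB_0(s)K_s\,\mu(ds).$$
Because $B_0\mu$ has one sign, $\|u_2\|\asymp\Lambda$. By (11), $\|(W-1/w_1)u_2\|=o(\Lambda)$.

The function $u_1$ is within $o(\|u_1\|)$ of $\mathcal V_B$, on which $\Psi_f$ vanishes. So (19) yields $|\langle Wu,u_1\rangle|\le(C\epsilon+o(\|u\|))\|u_1\|$. Since
$$\delta\|u_1\|^2\le\langle Wu_1,u_1\rangle=\langle Wu,u_1\rangle-\langle(W-1/w_1)u_2,u_1\rangle,$$
we obtain
$$\|u_1\|\le C\epsilon+o(\Lambda). \tag{20}$$

By (10) and Lemma 1, $\epsilon\le k^{-1/3}\le e^{-cm}$ eventually. Also $\Lambda\le Ce^{-cm}$, and hence $\|u\|\le Ce^{-cm}$.

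The function $(z-\alpha)(z-a_1)E(z)$ is analytic and bounded on the rectangle $0\le\operatorname{Re}z\le\alpha+\delta/4$, $|\operatorname{Im}z|\le1$. On the left side it is $O(\|u\|)$, because $E(z)=\int e^{zy}u\,dy$ there. Its value at $\alpha$ is $\gamma_1(a_1-\alpha)$. The two-constants theorem gives $|a_1-\alpha|\le Ce^{-cm}$.

Changing $\sigma$ to $\alpha/2$ therefore multiplies $B$ and $B_0$ by analytic functions tending to one locally uniformly. With that value of $\sigma$, (13) gives $\int\log|B_0|\,d\eta\ge-\lambda m$. Applying (15) to $|B_0|/\Lambda$, we get $\Lambda\ge ce^{-\lambda m}$.

If $m\ge\sqrt{\log k}$, then (10) now gives $\epsilon\le Ck^{-1/2}\log^2k=o(e^{-\lambda m})$. If $m<\sqrt{\log k}$, the bound $\epsilon\le k^{-1/3}$ gives the same conclusion. So $\epsilon=o(\Lambda)$ and $\|u_1\|=o(\Lambda)$, which proves (16).

Form $\phi_z$ from $B_0$. The remainder in (17) is $R(z)=-\int\phi_z\,d\rho=-\langle u_1,\phi_z\rangle$, which proves (17).

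Since $\Psi_f$ vanishes on $\mathcal V_B$, we have $D(s)=\Psi_f(Q_Be_s)=B(s)\Psi_f(BK_s)$. By (19), (11) and $\sup|B-B_0|\to0$,
$$\Psi_f(BK_s)=w_1^{-1}\langle u,B_0K_s\rangle+o(\Lambda).$$
This proves (18), which is clearly unaffected by the change of $\sigma$.

Finally, let $\vartheta$ be analytic and tend to one locally uniformly on an open set containing $S$. Replacing $B_0$ by $\vartheta B_0$ in (17) changes the remainder to
$$\vartheta(z)R(z)+\int_S\frac{\vartheta(z)-\vartheta(s)}{s-z}B_0(s)\,\mu(ds).$$
On that set this is again analytic and $o(\Lambda)$. ∎

From now on $\sigma=\alpha/2$. For critical $f$, (18) implies
$$\varsigma D(s)\ge c\Lambda|B(s)|\qquad(s\in S). \tag{21}$$

**Lemma 3.** *An admissible root with $m$ terms exists.*

*Proof.* Maximize $\ell$ over the compact set of sums satisfying $f\ge\delta e_{a_1}$ and
$$|a_i-\alpha_i|\le\delta,\quad|w_i-\gamma_i|\le\delta\quad(i\le p),$$
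$$a_j\in S,\quad\varsigma w_j\ge0\quad(j>p),\qquad\sum_{j>p}|w_j|\le|\mu|(S)+1.$$
For small $\delta$, these sums are admissible once equal exponents are merged and zero terms are deleted.

By (10), $\ell$ differs uniformly by $o(1)$ from its population version, whose unique maximizer is $f_*$. Discretizing $\mu$ gives members of the set with $f/f_*\to1$ uniformly. Hence every subsequential pointwise limit of the maximizers is $f_*$.

It follows that $\rho\to0$ weakly, that $f/e_{a_1}\to f_*/e_\alpha$ uniformly, and that the number $r$ of distinct nonzero terms tends to infinity. Eventually only the constraints $a_j\in S$ and $\varsigma w_j\ge0$ can be active. The maximizer is then critical, and (21) applies to it.

If $r<m$, adding a small positive multiple of $\varsigma e_s$, where $s\in S$ and $B(s)\neq0$, increases $\ell$. If some $a_j=t_0$, then $B$ has a simple zero there, and (21) gives $w_jD'(t_0)>0$. Moving $a_j$ inwards then increases $\ell$. The same argument applies at $t_1$. So $r=m$ and the maximizer solves (5). ∎

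**Lemma 4.** *Every admissible root satisfies (8) and has $a_j\in S$ for $j>p$. With $B_1=\prod_{j>p}b_{a_j}$,*
$$\int_S\big|\log(B_1^2/\Lambda)\big|\,d\eta_0\le C, \tag{22}$$
$$\Lambda\asymp e^{-\lambda m},\qquad|B_1(z)|^2\asymp\Lambda^{\omega(z)}\quad\text{locally uniformly in }\Pi\setminus S. \tag{23}$$

*Proof.* By (21), an exponent at $t_0$ or $t_1$ would have $D'\neq0$. So all zeros of $B$ are double, and $B_0\ge0$ on $S$.

Put $H=B_0E$. By (17), $|H(x)|\ge c\Lambda$ for real $x\in[\alpha-\delta,\delta^{-1}]\setminus S$. At a fitted exponent outside $S$ other than the $a_{(i)}$, the product $B_0$ has a double zero and $E$ has a simple pole, so $H$ would vanish. Hence $a_{(i)}=a_i$ for $i\le p$, all other exponents lie in $S$, and $B_0\asymp B_1^2$ on $S$.

The positive part of the logarithm in (22) is controlled by (15). For the negative part, normalize $S$ to $[-1,1]$ and put $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. Then
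$$\frac1{z-\cos t}=\frac{2\zeta}{1-\zeta^2}\cdot\frac{1-\zeta^2}{1-2\zeta\cos t+\zeta^2},$$
and the last factor has positive real part. Any analytic $g$ with positive real part satisfies $|g|^{1/2}\le\sqrt2\operatorname{Re}g^{1/2}$. By the mean value property and the Cauchy–Schwarz inequality, Cauchy transforms of measures of bounded total variation on $S$ therefore have bounded means of order $1/4$ on the circles $|\zeta|=r$.

Near $S$, both $E$ and $H/\Lambda$ are such transforms plus bounded analytic functions. Thus $\log^+|E|$ and $\log^+|H/\Lambda|$ have bounded circular means for $r_0\le r<1$, where $r_0$ is fixed.

At a fixed real point $\zeta_0\in(r_0,1)$ we have $|H/\Lambda|\ge c$. Apply the subharmonicity of $\log|H/\Lambda|$ at $\zeta_0$ in the annulus $r_0<|\zeta|<r$. As $r\uparrow1$, the density of harmonic measure on the outer circle stays between two positive constants. Hence $\log^-|H/\Lambda|$ also has bounded circular means. Since
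$$\log^-|B_0/\Lambda|\le\log^-|H/\Lambda|+\log^+|E|,$$
Fatou's lemma gives (22).

Integrating $\log(B_1^2/\Lambda)$ against $\eta$ and $\omega_z$, and using (13), (14) and (22), proves (23).

Next, $H(\alpha_i)\ne0$ forces $a_i\neq\alpha_i$, and so $H(\alpha_i)=-\gamma_iB_0'(\alpha_i)$. By (17), $\varsigma H(\alpha_i)\asymp\Lambda$. Therefore
$$\varsigma\gamma_i(a_i-\alpha_i)B_1(\alpha_i)^2\asymp\Lambda.$$
With (23), this is the first part of (8). The second part follows from $\int f_*\log(f_*/f)\le\int u^2/f\le C\Lambda^2$, by (16). ∎

The next lemma uses a known theorem on varying weights (López Lagomasino, 1989; de la Calle Ysern & López Lagomasino, 1999). Put
$$\xi(ds)=(2\pi)^{-1}\sqrt{(s-t_0)(t_1-s)}\,ds\quad\text{on }S.$$

> Let $\tau$ be a finite positive measure on $S$ whose absolutely continuous part has an almost everywhere positive density. Let $q^\sharp_r$ be real polynomials of degree $r$ with zeros in a fixed compact set disjoint from $S$. Let $\pi_j=l_jz^j+\cdots$, with $l_j>0$, be orthonormal for $\tau_r=\tau/(q_r^\sharp)^2$. As $r\to\infty$, we have $\pi_r^2\tau_r\to\eta_0$ weakly, $l_{r-1}/l_r\to(t_1-t_0)/4$, and
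> $$\frac{l_{r-1}}{l_r}\,\frac{\pi_{r-1}(z)}{\pi_r(z)}\to\int\frac{\xi(ds)}{z-s}$$
> locally uniformly off $S$.

**Lemma 5.** *For an admissible root, put $A=\prod_{j=1}^mb_{a_j}$ and $\xi_j=\Lambda/(\varsigma w_jA'(a_j)^2)$. Then $\xi_j>0$ for $j>p$, and $\xi_i\to0$ for $i\le p$. Moreover, weakly,*
$$B_0|\mu|/\Lambda\to\eta_0,\qquad\sum_{j>p}\xi_j[a_j]\to\xi.$$

*Proof.* For $i\le p$, Lemmas 1 and 4 give $w_i\to\gamma_i$ and $|\xi_i|\asymp\Lambda^{1-\omega(a_i)}\to0$.

Let $r=m-p$ and write $B_1=q/q^\sharp$, where $q=\prod_{j>p}(z-a_j)$. Put $\psi=\prod_{i\le p}b_{\alpha_i}^2$ and
$$\tau_r=\frac{\psi\,|\mu|}{(q^\sharp)^2},\qquad\tau_r^\circ=\sum_{j>p}\frac{\varsigma w_j\psi(a_j)}{q^\sharp(a_j)^2}\,[a_j].$$
Let $|\cdot|_r$ be the norm of $L^2(\tau_r)$. Then $|q|_r^2=(1+o(1))\Lambda$.

For a real polynomial $U$ of degree at most $r$, we claim that
$$|U(z)/q(z)|\le C|U|_r/\sqrt\Lambda\quad\text{locally uniformly off }S. \tag{24}$$
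Normalize so that $|U|_r^2=\Lambda$. On $S$, $(U/q)^2$ is the quotient of $\psi U^2/(\Lambda(q^\sharp)^2)$ by $\psi B_1^2/\Lambda$. So (15) and (22) bound $\int\log^+|U/q|\,d\eta_0$. The Poisson inequality in the complement of $S$ gives (24).

By the last paragraph of the proof of Lemma 2, (17) holds near $S$ with $\psi B_1^2$ in place of $B_0$. Take a fixed contour that closely surrounds $S$. For a polynomial $U$,
$$\int U\,d(\tau_r-\tau_r^\circ)=-\frac{\varsigma}{2\pi i}\oint\frac{U}{q^2}\,\psi B_1^2E\,dz.$$
If $\deg U\le2r-1$, the first term of (17) contributes nothing, because the integrand is then analytic outside the contour and $O(z^{-2})$ at infinity. Hence (24) gives
$$\Big|\int U_1U_2\,d(\tau_r-\tau_r^\circ)\Big|\le o(1)\,|U_1|_r|U_2|_r\qquad(\deg U_1\le r,\ \deg U_2\le r-1). \tag{25}$$

Take $U_1=q$, which vanishes on the support of $\tau_r^\circ$. Then (25) shows that the projection of $q$ on the polynomials of lower degree has norm $o(\sqrt\Lambda)$. Thus $|q/\sqrt\Lambda-\pi_r|_r\to0$ and $l_r\sqrt\Lambda\to1$. By (24), $\sqrt\Lambda\,\pi_r/q\to1$ off $S$. The quoted theorem now gives the first weak limit.

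By (25), $\tau_r^\circ$ is positive definite on polynomials of degree less than $r$. So all its $r$ weights are positive. Put
$$\xi_j^\circ=\frac{\Lambda}{\tau_r^\circ\{a_j\}\,q'(a_j)^2},\qquad U_*(z)=q(z)\sum_{j>p}\frac{\xi_j^\circ}{z-a_j}.$$
Then $\xi_j^\circ/\xi_j\to1$ uniformly in $j>p$.

For $\deg U<r$, Lagrange interpolation shows that $\int U_*U\,d\tau_r^\circ$ is $\Lambda$ times the coefficient of $z^{r-1}$ in $U$. In $L^2(\tau_r)$ the same functional is represented by $\Lambda l_{r-1}\pi_{r-1}$. So (25) gives $|U_*-\Lambda l_{r-1}\pi_{r-1}|_r=o(\sqrt\Lambda)$. By (24),
$$\sum_{j>p}\frac{\xi_j^\circ}{z-a_j}=\frac{l_{r-1}}{l_r}\,\frac{\pi_{r-1}(z)}{\pi_r(z)}+o(1)\to\int\frac{\xi(ds)}{z-s}.$$
This proves the second weak limit. ∎

**Lemma 6.** *There is at most one admissible root.*

*Proof.* Suppose that $f\ne\tilde f$ are admissible roots along a subsequence, and mark the quantities belonging to $\tilde f$ with a tilde. Put $v=\tilde f-f$. Both densities integrate to one, so
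$$\int\frac{v^2}{f\tilde f}\,dP_k=\Psi_f(\tilde f)+\Psi_{\tilde f}(f). \tag{26}$$
We show that the left side is strictly larger than the right. The rational function $g=A\tilde A(E-\tilde E)$ belongs to $H^2(\Pi)$, and $\|g\|=\|v\|$.

*Step 1: $\tilde\Lambda/\Lambda\to1$.* We use a winding number argument of a kind familiar in rational approximation. If the claim fails, we may assume by symmetry that $\tilde\Lambda/\Lambda\le t<1$ along a subsequence.

Put $\Phi=A/\tilde A$. By (23), $\log|\Phi|$ is bounded on a fixed curve in $\Pi$ surrounding $[\alpha-\delta,t_1]$. It is harmonic in the part of $\Pi$ outside that curve, and it vanishes on $\partial\Pi\cup\{\infty\}$. By the maximum principle there is a fixed larger curve $\Gamma\subset\Pi$ on which $|\Phi|^2\le t^{-1/2}$.

Put $M(z)=\int\eta_0(ds)/(s-z)$. By (17) and Lemma 5, $A^2E=\varsigma\Lambda(M+o(1))$ on $\Gamma$, and similarly for $\tilde f$. Hence, on $\Gamma$,
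$$g=\varsigma\Lambda\,\Phi^{-1}M\,\big\{1-(\tilde\Lambda/\Lambda)\Phi^2+o(1)\big\}.$$
Both $\Phi$ and the factor in braces have winding number zero, while $M$ has winding number $-1$. This is impossible, because $g$ is analytic inside $\Gamma$.

*Step 2: the right side of (26).* Put
$$\chi(s)=\int K_s\,d\eta_0=\{(s+t_0-\alpha)(s+t_1-\alpha)\}^{-1/2}.$$
By (18) and Lemma 5, $D(s)=\varsigma\Lambda\gamma_1^{-1}A(s)^2(\chi(s)+o(1))$. Also
$$g(\tilde a_j)=-\tilde w_jA(\tilde a_j)\tilde A'(\tilde a_j),$$
where both sides vanish if $\tilde a_j$ is an exponent of $f$. Using Step 1,
$$\Psi_f(\tilde f)=\sum_j\tilde w_jD(\tilde a_j)=\gamma_1^{-1}\sum_j\tilde\xi_j\,g(\tilde a_j)^2\big(\chi(\tilde a_j)+o(1)\big).$$
The analogous formula holds for $\Psi_{\tilde f}(f)$. The functions $g/\|v\|$ are locally bounded and equicontinuous in $\Pi$. By Lemma 5, the right side of (26) is therefore
$$\frac2{\gamma_1}\int\chi g^2\,d\xi+o(\|v\|^2)\le\frac{\varrho}{\pi\gamma_1}\int_Sg^2ds+o(\|v\|^2),$$
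where
$$\varrho=\max_{s\in S}\Big\{\frac{(s-t_0)(t_1-s)}{(s+t_0-\alpha)(s+t_1-\alpha)}\Big\}^{1/2}<1.$$

Form $\phi_z$ from $A\tilde A$. Then $g(z)=-\langle v,\phi_z\rangle$. In $L^2(\partial\Pi)$, uniformly for $z\in S$, we have $\phi_z=-A\tilde A\,\overline{K_z}+o(1)$, and $|A\tilde A|=1$ there. Hilbert's inequality says that the kernel $(z+z'-\alpha)^{-1}$ has norm at most $\pi$ on $L^2(S)$. Hence, for every real $v_1$,
$$\int_S\langle v_1,\phi_z\rangle^2dz\le(\pi+o(1))\|v_1\|^2.$$
By (11), for any fixed $y_0$ the part of $v$ on $[0,y_0]$ contributes only $o(\|v\|)$ to $g$ on $S$. Thus
$$\Psi_f(\tilde f)+\Psi_{\tilde f}(f)\le\frac{\varrho}{\gamma_1}\int_{y_0}^\infty v^2e^{\alpha y}dy+o(\|v\|^2). \tag{27}$$

*Step 3: the left side of (26).* Convexity gives $\omega(3\alpha/4)\le\omega(\alpha)/2<1/2$. Fix $x\in(3\alpha/4,\alpha)$ with $\omega(x)<1/2$, and let $\|\cdot\|_x$ be the norm with $\sigma=x$.

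On the line $\operatorname{Re}z=x$ we have $\int e^{zy}v\,dy=g(z)/(A\tilde A)(z)$ and $|b_a(z)|\ge|b_a(x)|$. Plancherel's theorem and (23) give
$$\|v\|_x\le C\Lambda^{-\omega(x)}\|v\|.$$
By (12), both $\|v'\|_x$ and $\sup_y|v(y)|e^{xy}$ are at most $Cm\|v\|_x$. Eventually $2a_1+2\tilde a_1-4x<\alpha$, and $N(\alpha)\le C\Lambda$ by (10). Integration by parts therefore gives
$$\Big|\int\frac{v^2}{f\tilde f}\,d(P_k-P)\Big|\le Cm^2N(\alpha)\|v\|_x^2\le Cm^2\Lambda^{1-2\omega(x)}\|v\|^2=o(\|v\|^2).$$

The bound on $\|v\|_x$ also gives $\int_{m^2}^\infty v^2e^{\alpha y}dy=o(\|v\|^2)$. On $[0,m^2]$, Lemma 1 and (16) show that $f/f_*$ and $\tilde f/f_*$ tend to one uniformly. Hence
$$\int\frac{v^2}{f\tilde f}\,dP_k\ge\int_0^\infty\frac{v^2}{f_*}\,dy-o(\|v\|^2). \tag{28}$$

*Step 4.* The function $e_\alpha/f_*$ is bounded away from zero and tends to $1/\gamma_1$. Choose $y_0$ so that it exceeds $(1+\varrho)/(2\gamma_1)$ beyond $y_0$. Then (26)–(28) give $c\|v\|^2\le o(\|v\|^2)$, a contradiction. ∎

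Theorem 1 follows from Lemmas 3, 4 and 6.

### C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We show that every population root is admissible when $m$ is large. The argument counts sign changes, as in Lindsay & Roeder (1997). We use the following fact (Karlin, 1968): the Laplace transform of a nonzero, compactly supported signed measure has no more real zeros than the measure has sign changes.

By (5), $u/f$ is orthogonal to the $2m$ functions $e_{a_j}$ and $ye_{a_j}$, which form a Chebyshev system. Since $u\not\equiv0$, it has at least $2m$ sign changes. The measure $\rho$ is positive apart from at most $m$ atoms. So every $a_j$ is a negative atom of $\rho$, and each of the $m+1$ complementary intervals carries positive mass. In particular all $w_j>0$, $a_1>\alpha$ and $a_m<t_1$. Also $a_2>\alpha_2$, where $\alpha_2$ means $t_0$ if $p=1$. Finally, $\sum_jw_j\le t_1\int f=t_1$.

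Let $y_1>0$ be a zero of $u$, and put $G(s)=\int_{[0,s]}e^{-ty_1}\rho(dt)$. Then $G$ has compact support, and
$$u(y)=(y-y_1)\int e^{-s(y-y_1)}G(s)\,ds.$$
So $G$ has at least $2m-1$ sign changes. It starts positive and decreases only at the $m$ points $a_j$, and so it must become negative at each of them. From $G(a_1)<0$ we get $w_1>\gamma_1e^{(a_1-\alpha)y_1}>\gamma_1$.

Thus the first four conditions in (6) hold for small $\delta$. Lemma 1 gives $a_1\to\alpha$, so the last condition holds for large $m$. Theorem 1 now gives existence, uniqueness and (8).

It remains to identify the maximizer. Every mixture of exponential densities is at most $1/(ey)$. Along a subsequence, a maximizing sequence converges pointwise on $(0,\infty)$ to a positive combination of at most $m$ exponentials with integral at most one. Fatou's lemma and normalization show that a maximizer exists.

If it had fewer than $m$ terms, then $D\le0$ everywhere. But integrating $D$ against $\sum_i\gamma_i[\alpha_i]+\mu$ gives $\int f_*^2/f-1>0$. So the maximizer has $m$ terms and is the root. ∎

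**Proof of Theorem 3.** (i) Work on $\mathcal E_k$, with $\sigma=a_1/2$. For an admissible root put
$$\bar u=\bar P-\bar P_f=\int s^{-1}e_s\,\rho(ds).$$
Projecting on $B_0H^2$ gives $\|\bar u\|\ge c\Lambda$. Minkowski's inequality, applied to $\bar u(y)=\int_0^\infty u(y+t)\,dt$, gives $\|\bar u\|\le\|u\|/\sigma\le C\Lambda$. By (16) and (23), after increasing $m_0$ if necessary, the left side of (9) is of exact order $e^{-2\lambda m}$ for $m_0\le m\le m_k$.

For $m<m_0$ and large $k$, the left side of (9) is bounded away from zero. This follows by compactness, because $\mu$ has infinite support. For large $k$, (9) holds at $m=m_k$. Thus $m_0\le\hat m\le m_k$ and $e^{-\lambda\hat m}\le Ck^{-1/2}\log^3k$. Now apply (8).

(ii) Let $f$ be the admissible population root with $m=\lceil(\log n)/(2\lambda)\rceil$. Let $F_n$ agree with $F$ up to $T$, and give $\log(X/T)$ the conditional density $f$ above $T$. By Lemmas 3 and 4, $F_n$ has the stated form.

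By (8), the $i$th exponents of $F$ and $F_n$ differ by at least $cn^{-\theta_i/2}$, while the Kullback–Leibler divergence between the laws of the two samples is at most $C$. The Bretagnolle–Huber inequality shows that the two error probabilities of any test between these laws sum to at least $e^{-C}/2$. Apply this to the test that chooses the exponent nearer to $\tilde\alpha$. ∎
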